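# The Long-Horizon Price of Myopia for the Generalized Kelly Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gambler with terminal utility $\log(b+x)$, $b>0$, faces $n$ independent plays of a game with finitely many outcomes and betting opportunities. He may hold cash but may not borrow or sell short, and the return of Kelly's bet is assumed nonconstant. We ask how much expected utility is lost, at the worst initial fortune, by a policy that ignores the number of plays left. We show that the loss of Kelly's rule converges to $\rho^2/e$ as $n\to\infty$, where $\rho$ is an explicit correlation coefficient of a single play. No such policy does asymptotically better, however it depends on the fortune. In the superfair even-money game, the minimax loss over all horizons and fortunes is exactly $1/e$. We also locate the number of remaining plays at which a policy must begin to consult the stage if its loss is to vanish, and we give an explicit nonmyopic strategy whose loss tends to zero uniformly in the fortune.

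**Keywords:** Kelly criterion; myopic policy; forecast horizon; incomplete market; lower bound

## 1. INTRODUCTION AND REVIEW OF EARLIER WORK

Kelly [10] showed that a gambler who wins an even-money bet with probability $p>q=1-p$ maximizes the growth rate of his fortune by staking the fraction $p-q$. Bellman and Kalaba [3] proved that this rule is optimal at every horizon for the utility $\log x$, and Breiman [5] treated games with several betting opportunities.

Cetinkaya and Parlar [6] replaced $\log x$ by $\log(b+x)$, under which bankruptcy is tolerable, and observed that the optimal wager then depends on both the fortune and the stage. They expected myopic strategies to be suboptimal in Breiman's setting as well, and proposed finding the optimal policies there. Their closed form for two or more stages is not correct in general, as we explain in Section 4.2. The two-outcome game can instead be solved by optimizing directly over terminal wealth (Viswanathan [13]; see Cox and Huang [7] for continuous time). That method relies on every payoff being attainable, which usually fails when there are more outcomes.

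In this paper we determine how much can be gained by abandoning myopia in Breiman's setting. Each play has an outcome in a finite set $\Omega$, all of whose points have positive probability, and the plays are independent and identically distributed. A unit placed on opportunity $i\in\{0,\dots,d\}$ returns $R_i\ge0$, and $R_0\equiv1$ is cash. A portfolio is a probability vector $\alpha$, with return $R_\alpha=\sum_i\alpha_iR_i$. The optimality equation is

$$V_n(x)=\max_\alpha E\,V_{n-1}(xR_\alpha),\qquad V_0(x)=\log(b+x),\quad b>0.\tag{1}$$

The game of [6] has $d=1$ and $R_1\in\{2,0\}$.

Kelly's rule always uses a portfolio $\alpha^K$ that maximizes $E\log R_\alpha$. Its return $K$ is positive, and the Kuhn–Tucker conditions are

$$E[R_i/K]\le1,\quad\text{with equality if }\alpha^K_i>0.\tag{2}$$

**We assume throughout that $K$ is not constant.** Put

$$C=E\log K,\qquad\sigma^2=\operatorname{Var}(\log K),\qquad\xi=(\log K-C)/\sigma .$$

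Since $E[1/K]\le1$, Jensen's inequality gives $C>0$.

Let $D_i=R_i/K-1$ and $I=\{i:ED_i=0\}$, and let $\mathcal T$ be the convex cone generated by $\{D_i:i\in I\}$. We define $\rho\in[0,1]$ as the $L^2$ norm of the projection of $\xi$ on $\mathcal T$. Equivalently,

$$\tfrac12\rho^2=\max_{D\in\mathcal T}\left\{E[\xi D]-\tfrac12ED^2\right\}.\tag{3}$$

If Kelly's rule uses every $i\in I$, then $\mathcal T$ is a linear space, because $\sum_i\alpha_i^KD_i=0$. In that case $\rho^2$ is the coefficient of determination in the regression of $\log K$ on the relative returns $R_i/K$, $i\in I$.

A *strategy* chooses each portfolio from the past outcomes, for a given horizon and initial fortune. A *policy* specifies a portfolio $\alpha_k(x)$ for each fortune $x>0$ and each number $k$ of plays left. If $X_n$ is the terminal fortune reached from $x$, the *loss* is

$$\Delta_n(x)=V_n(x)-E\log(b+X_n).$$

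We write $\Delta_n^K(x)$ for the loss of Kelly's rule. A policy has *forecast horizon* $N:(0,\infty)\to[1,\infty)$ if there is a function $\pi$ such that

$$\alpha_k(x)=\pi(x)\quad\text{whenever }k\ge N(x).\tag{4}$$

We call it *myopic* if this holds with $N\equiv1$. No regularity is required of $\pi$. Myopic policies therefore include constant fractions, the repeated one-stage optimum, and rolling plans of any fixed length.

Theorem 1 shows that $\sup_x\Delta_n^K(x)\to\rho^2/e$ and gives an asymptotically optimal strategy. Theorem 2, our main result, shows that no myopic policy improves on $\rho^2/e$. It also shows that the best attainable loss falls from $\rho^2/e$ to zero as $N(x)$ passes $C^{-1}\log(b/x)$, within a window of order $\sqrt{\log(b/x)}$.

The closest work on long horizons is the turnpike literature that began with Mossin [11]. Bian and Zheng [4] give convergence rates for optimal portfolios, and Guasoni, Muhle-Karbe, and Xing [9] give conditions under which the relative loss of an isoelastic portfolio vanishes. These results hold the initial wealth fixed. Here too $\Delta^K_n(x)\to0$ for fixed $x$. The loss that persists occurs when it is still uncertain whether the gambler's fortune will overtake $b$.

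The upper bound $\Delta_n^K\le1/e$ is essentially the bound of Zamir and Erez [14] on the gain from water-filling. Our comparison between growth and entropy is that of Barron and Cover [2]. Betting under a conditioned law comes from the theory of insider trading [1, 12], and a squared correlation appears in a different problem on the value of information in Erkip and Cover [8]. To our knowledge, the limit $\rho^2/e$, the lower bound for all myopic policies, and the threshold for the forecast horizon are new.

## 2. SINGLE-STAGE AND WEIGHTED PROBLEMS

Section 2.1 values a small change in the probabilities of one play. Section 2.2 relates (1) to a weighted logarithmic problem, which separates into single plays.

### 2.1. Single-Stage Problem with Tilted Probabilities

For $w:\Omega\to[0,\infty)$ with $Ew=1$, let

$$g(w)=\max_\alpha E[w\log(R_\alpha/K)].$$

Here and below, $0\log0=0$.

**LEMMA 1:** Let $w=1+\varepsilon\xi+r$, where $0\le\varepsilon\le\beta$, $Er=0$, and $|r|\le\beta^2$. As $\beta\to0$,

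$$g(w)=\tfrac12\rho^2\varepsilon^2+O(\beta^3),\qquad E[w\log w]=\tfrac12\varepsilon^2+O(\beta^3),$$

with constants depending only on the game.

**PROOF:** The second estimate is Taylor's formula. For the first, note that the functions $R_\alpha/K-1$ form the convex hull $\mathcal D$ of the $D_i$, and that $0\in\mathcal D$.

Let $D^*$ attain (3). Then $ED^*=0$, and $\varepsilon D^*\in\mathcal D$ for small $\beta$. Hence

$$g(w)\ge E[w\log(1+\varepsilon D^*)]=\varepsilon^2\left(E[\xi D^*]-\tfrac12E(D^*)^2\right)+O(\beta^3),$$

which is the required lower bound.

Now let $D=\sum_i\alpha_iD_i$ attain $g(w)$. Put $D'=\sum_{i\in I}\alpha_iD_i\in\mathcal T$ and $a=\sum_{i\notin I}\alpha_i$. By (2), $ED\le-c_1a$. Since $\mathcal D$ is bounded, $\log(1+D)\le D-c_2D^2$. Both constants are positive and depend only on the game. For small $\beta$ we have $w\ge\frac12$, so

$$0\le g(w)\le-c_1a+O(\beta)\|D\|_2-\tfrac12c_2\|D\|_2^2 .$$

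It follows that $\|D\|_2=O(\beta)$, and then that $a=O(\beta^2)$. As $\Omega$ is finite, $D=O(\beta)$ and $D-D'=O(\beta^2)$ pointwise. Expanding the logarithm and using $ED\le0$ gives

$$g(w)\le\varepsilon E[\xi D']-\tfrac12E(D')^2+O(\beta^3)\le\tfrac12\rho^2\varepsilon^2+O(\beta^3).$$

The last step uses (3) and the fact that $\mathcal T$ is a cone. ■

### 2.2. Gain over Kelly's Rule

Fix $n$ and $x>0$. Let $\mathcal F_t$ denote the history of the first $t$ plays, and let $K_t$ and $\xi_t$ be the values of $K$ and $\xi$ at play $t$. For a strategy with fortunes $X_t$, write

$$L_t=K_1\cdots K_t,\qquad S_t=\xi_1+\dots+\xi_t,\qquad Y_t=\frac{X_t}{xL_t}.$$

Thus $xL_t$ is the fortune under Kelly's rule, and $\log L_t=tC+\sigma S_t$. The process $Y_t$ is a product of factors $R_\alpha/K$, so by (2) it is a supermartingale with $Y_0=1$. The *gain* of the strategy over Kelly's rule is

$$\Gamma=\Delta^K_n(x)-\Delta_n(x)=E\log(1-\theta+\theta Y_n),\qquad\theta=\frac{xL_n}{b+xL_n}.$$

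The event that Kelly's fortune ends above $b$ is

$$A=\{xL_n>b\}=\{S_n/\sqrt n>z\},\qquad z=\frac{\log(b/x)-nC}{\sigma\sqrt n}.\tag{5}$$

Distribution functions converge uniformly in the central limit theorem. Hence, for each $\eta>0$,

$$\sup_zP(|S_n/\sqrt n-z|\le\eta)\le\eta+o(1).\tag{6}$$

In particular,

$$\varepsilon_n:=\sup_{x>0}E\,e^{-|\log(xL_n/b)|}\longrightarrow0.\tag{7}$$

A *weight* is an $\mathcal F_n$-measurable random variable $\varphi$ with values in $[0,1]$. Put

$$h(u)=-u\log u,\qquad\operatorname{Ent}(\varphi)=h(E\varphi)-Eh(\varphi),\qquad G(\varphi)=\max E[\varphi\log Y_n],$$

where the maximum is over all strategies. Since $\int_0^1h'(u)^2\,du=1$, we have

$$|h(u)-h(v)|\le|u-v|^{1/2},\qquad u,v\in[0,1].\tag{8}$$

Finally, let $\operatorname{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

**LEMMA 2:**

(a) If $\varphi$ is a weight, $Y\ge0$, and $EY\le1$, then $E[\varphi\log Y]\le\operatorname{Ent}(\varphi)\le h(E\varphi)\le1/e$.

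(b) For every strategy,

$$\Gamma=\max_\varphi\{E[\varphi\log Y_n]-E\operatorname{kl}(\varphi,\theta)\},$$

and the maximum over weights is attained at $\varphi=X_n/(b+X_n)$.

(c) There are positive numbers $\delta_n\to0$, independent of $x$, such that every strategy with $\Gamma\ge0$ satisfies

$$E\left|\frac{X_n}{b+X_n}-1_A\right|\le\delta_n .$$

**PROOF:** For (a), the inequality $\log u\le u-1$ gives

$$E[\varphi\log Y]-\operatorname{Ent}(\varphi)=E\left[\varphi\log\frac{Y\,E\varphi}{\varphi};\ \varphi>0\right]\le E\varphi\,(EY-1)\le0 .$$

The other inequalities follow from $0\le h\le1/e$.

Part (b) is the pointwise identity

$$\log(1-\theta+\theta y)=\max_{0\le u\le1}\{u\log y-\operatorname{kl}(u,\theta)\},$$

whose maximizer is $u=\theta y/(1-\theta+\theta y)$.

For (c), let $\varphi=X_n/(b+X_n)$, $\delta=E|\varphi-1_A|$, and $\varepsilon=E|\theta-1_A|$. By (7), $\varepsilon\le\varepsilon_n$. Parts (a) and (b), with $\Gamma\ge0$, give $E\operatorname{kl}(\varphi,\theta)\le1/e$. Also $\operatorname{kl}(\varphi,\theta)=\operatorname{kl}(|\varphi-1_A|,|\theta-1_A|)$. Joint convexity of $\operatorname{kl}$ therefore yields

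$$1/e\ge\operatorname{kl}(\delta,\varepsilon)\ge\delta\log(1/\varepsilon)-\log2 .$$

For large $n$ we may take $\delta_n=2/\log(1/\varepsilon_n)$. ■

**LEMMA 3:**

(a) If two weights satisfy $E|\varphi-\psi|\le\delta$, where $\delta>0$, then

$$|G(\varphi)-G(\psi)|\le\kappa(\delta):=\delta+\sqrt\delta\,\bigl(1+\log(1+1/\delta)\bigr),$$

and $|\operatorname{Ent}(\varphi)-\operatorname{Ent}(\psi)|\le2\sqrt\delta$.

(b) Let $\varphi_t=E[\varphi\mid\mathcal F_t]$. Regard $w_t=\varphi_t/\varphi_{t-1}$ as a function of the $t$th outcome, with $w_t=1$ when $\varphi_{t-1}=0$. Then

$$G(\varphi)=\sum_{t=1}^nE[\varphi_{t-1}\,g(w_t)],\qquad\operatorname{Ent}(\varphi)=\sum_{t=1}^nE[\varphi_{t-1}\,w_t\log w_t].\tag{9}$$

The value $G(\varphi)$ is attained by using, at play $t$, a portfolio that attains $g(w_t)$.

**PROOF:** Let $Y_n$ attain $G(\varphi)$. Dividing the initial fortune between this strategy and Kelly's rule produces $Y'=(Y_n+\delta)/(1+\delta)$. We have $\log Y_n\le\log Y'+\delta$. Since $Y'\ge\delta/(1+\delta)$, $EY'\le1$, and $(\log y)^2\le y$ for $y\ge1$,

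$$\|\log Y'\|_2\le1+\log(1+1/\delta).$$

As $\|\varphi-\psi\|_2\le\sqrt\delta$, the Cauchy–Schwarz inequality gives

$$G(\varphi)\le\delta+E[\psi\log Y']+\sqrt\delta\,\|\log Y'\|_2\le G(\psi)+\kappa(\delta).$$

The roles of $\varphi$ and $\psi$ may be exchanged. The bound for $\operatorname{Ent}$ follows from (8).

For (b), write $\log Y_n$ as a sum over the plays. The $t$th term is $\mathcal F_t$-measurable, so in the expectation its weight $\varphi$ may be replaced by $\varphi_{t-1}w_t$. The portfolio chosen after a given history enters only its own term, and the terms can be maximized separately. This gives the first formula and the maximizer. The second formula follows by telescoping $E[\varphi_t\log\varphi_t]$. ■

## 3. LOSS OF KELLY'S RULE IN THE *n*-STAGE PROBLEM

Given $n$ and $x$, define the *conditioned Kelly strategy* as follows. At each play, the gambler computes the law of the next outcome given the past and given the event $A$ of (5). He then uses a log-optimal portfolio for that law. If $A$ has become impossible, he uses $\alpha^K$. In other words, he bets as though he had been told that Kelly's rule will finish above $b$.

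**THEOREM 1:**

(a) For all $n$ and $x>0$, $\Delta_n^K(x)\le1/e$.

(b) As $n\to\infty$, uniformly in $x>0$,

$$\Delta^K_n(x)=\rho^2\,h\bigl(P(xL_n>b)\bigr)+o(1).\tag{10}$$

Consequently $\sup_x\Delta_n^K(x)\to\rho^2/e$.

(c) The loss of the conditioned Kelly strategy tends to zero uniformly in $x>0$.

**PROOF:** An optimal strategy has gain $\Delta_n^K(x)\ge0$, so (a) follows from Lemma 2(a,b). For the same strategy, Lemmas 2(b,c) and 3(a) give

$$\Delta_n^K(x)\le G\left(\frac{X_n}{b+X_n}\right)\le G(1_A)+\kappa(\delta_n).$$

By Lemma 3(b), the conditioned Kelly strategy attains $G(1_A)$. Let $\Gamma^c$ be its gain. We take $\varphi=1_A$ in Lemma 2(b) and note that

$$\operatorname{kl}(1_A,\theta)=\log\left(1+e^{-|\log(xL_n/b)|}\right).$$

With (7), this yields

$$G(1_A)-\varepsilon_n\le\Gamma^c\le\Delta_n^K(x)\le G(1_A)+\kappa(\delta_n),\tag{11}$$

which proves (c).

It remains to evaluate $G(1_A)$. Fix $\eta\in(0,1)$ and a nondecreasing, twice continuously differentiable function $f$ that equals $\eta$ on $(-\infty,-\eta]$ and $1$ on $[\eta,\infty)$. Let $\varphi=f(S_n/\sqrt n-z)$. By (6), $E|\varphi-1_A|\le3\eta$ for large $n$, uniformly in $z$.

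We have $\varphi_t=F_t(S_t/\sqrt n-z)$, where

$$F_t(y)=Ef\bigl(y+(S_n-S_t)/\sqrt n\bigr).$$

Each $F_t$ is nondecreasing and at least $\eta$, and its first two derivatives obey the same bounds as those of $f$. Expanding at $y=S_{t-1}/\sqrt n-z$ and subtracting the conditional mean, we get

$$\varphi_t-\varphi_{t-1}=F_t'(y)\,\xi_t/\sqrt n+O(1/n).$$

After division by $\varphi_{t-1}\ge\eta$, this shows that every $w_t$ satisfies the hypothesis of Lemma 1 with $\beta=c_\eta/\sqrt n$. The constant $c_\eta$ does not depend on $n$, $t$, $z$, or the history. By (9),

$$|G(\varphi)-\rho^2\operatorname{Ent}(\varphi)|=O(n\beta^3)\longrightarrow0 .$$

Since $\operatorname{Ent}(1_A)=h(P(A))$, Lemma 3(a) now gives

$$\limsup_{n\to\infty}\ \sup_x|G(1_A)-\rho^2h(P(A))|\le\kappa(3\eta)+2\sqrt{3\eta}.$$

Letting $\eta\to0$ and using (11) proves (10).

Finally, $h$ attains its maximum $1/e$ at $u=1/e$. Let $z^*$ be the point that a standard normal variable exceeds with probability $1/e$. Choosing $x$ so that $z=z^*$ in (5) gives $P(A)\to1/e$, and hence $\sup_x\Delta^K_n(x)\to\rho^2/e$. ■

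## 4. LOWER BOUND FOR ALL MYOPIC POLICIES

Kelly's rule ignores $b$ altogether, so one might hope to reduce its loss by adapting the wager to the ratio $x/b$. Section 4.1 shows that the long-horizon worst case cannot be improved in this way. Section 4.2 applies the result to particular games.

### 4.1. The Critical Forecast Horizon

For $x<b$, put

$$m(x)=\log(b/x),\qquad\zeta(x)=\frac{CN(x)-m(x)}{\sqrt{m(x)}}.$$

**THEOREM 2:**

(a) If $\zeta(x)\to-\infty$ as $x\downarrow0$, then every policy with forecast horizon $N$ satisfies

$$\liminf_{n\to\infty}\ \sup_{x>0}\Delta_n(x)\ge\frac{\rho^2}{e}.$$

In particular, this holds for every myopic policy. Kelly's rule attains the bound.

(b) If $\zeta(x)\to+\infty$ as $x\downarrow0$, then some policy with forecast horizon $N$ satisfies $\sup_{x>0}\Delta_n(x)\to0$.

The idea behind (a) is that every departure from Kelly's return costs some growth. A gambler who starts very poor passes through all larger scales of wealth, and these costs add up. Either their total is large, or there are fortunes at every small scale from which the policy imitates Kelly's rule until it is too late to gain anything.

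**PROOF:** We treat the two hypotheses in turn.

**Case 1** [$\zeta\to-\infty$]

Let $\pi$ be as in (4). Let $\hat X_t$ and $\hat Y_t$ be the processes obtained by using $\pi$ at every play. Define

$$c(x)=C-E\log R_{\pi(x)}\in[0,\infty],\qquad\ell(x)=E_x\sum_{t\ge0}c(\hat X_t),$$

with $c(0)=0$. For every bounded stopping time $\nu$,

$$-E_x\log\hat Y_\nu=E_x\sum_{t<\nu}c(\hat X_t).\tag{12}$$

Both sides are infinite if ruin is possible by time $\nu$.

*Step 1: We may assume that $\ell\le1$.* For $y>0$,

$$V_k(y)-kC-\log y=E\log\left(1+\frac b{yL_k}\right)+\Delta_k^K(y).$$

The first term on the right tends to zero, because $\log(1+u)\le\sqrt u$ and $EK^{-1/2}<(EK^{-1})^{1/2}\le1$. The second tends to zero by (10) and the law of large numbers. Thus $V_k(y)-kC\to\log y$. This also holds at $y=0$, with limit $-\infty$.

Fix $x$ and $T$. Only finitely many fortunes can be reached under $\pi$ in $T$ plays. For large $n$, the policy therefore follows $\pi$ during those plays. Since $V_n(x)\ge nC+\log x$,

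$$\Delta_n(x)\ge nC+\log x-E_xV_{n-T}(\hat X_T)\longrightarrow-E_x\log\hat Y_T .$$

Letting $T\to\infty$ in (12) gives $\liminf_n\Delta_n(x)\ge\ell(x)$. If $\ell(x)>1$ for some $x$, the assertion follows. We assume from now on that $\ell\le1$. In particular, $\pi$ never risks ruin.

*Step 2: Choice of the initial fortune.* Let $B>1$ be the largest value taken by any $R_i$. For $0<x\le y$, let $\tau_y$ be the first time $t\ge0$ at which $\hat X_t>y/B$. Up to and including that time, $\hat X_t\le y$. By (12),

$$\log y\ge E_x\log\hat X_{\tau_y\wedge T}\ge\log x+C\,E_x[\tau_y\wedge T]-1 .$$

Hence $\tau_y$ is finite almost surely, and $\hat X_{\tau_y}\in(y/B,y]$. The Markov property gives

$$\ell(x)=E_x\sum_{t<\tau_y}c(\hat X_t)+E_x\ell(\hat X_{\tau_y}).\tag{13}$$

Let $\lambda(y)=\inf_{0<x\le y}\ell(x)$. As $y\downarrow0$, this increases to a limit $\lambda_0\le1$. By (13), the infimum of $\ell$ over the shorter interval $(y/B,y]$ is also $\lambda(y)$. We may therefore choose

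$$x_n\in(y_n/B,y_n],\qquad y_n=b\,e^{-nC-z^*\sigma\sqrt n},$$

so that $\ell(x_n)\le\lambda_0+1/n$. From now on the $n$-stage game starts at $x_n$. The number $z$ in (5) then tends to $z^*$, so (10) gives

$$\Delta_n^K(x_n)\to\rho^2/e.\tag{14}$$

Let $u_n=be^{-\sqrt n}$ and $T_n=\tau_{u_n}$. For large $n$ we have $x_n\le u_n$, and (13) yields

$$E\sum_{t<T_n}c(\hat X_t)\le\lambda_0+1/n-\lambda(u_n)\longrightarrow0.\tag{15}$$

*Step 3: The policy imitates Kelly's rule.* Fix $\varepsilon\in(0,1)$. Let $\nu$ be the first time at which $|\log\hat Y_t|\ge\varepsilon$, or $T_n\wedge n$ if that is earlier. By (12), (15), and $E\hat Y_\nu\le1$,

$$E[\hat Y_\nu-1-\log\hat Y_\nu]\to0 .$$

The function $y-1-\log y$ is nonnegative, and it is bounded away from zero where $|\log y|\ge\varepsilon$. Combining this with Kolmogorov's maximal inequality, we see that for each $M>0$ the event

$$\mathcal E_n=\Bigl\{\max_{t\le T_n\wedge n}|\log\hat Y_t|<\varepsilon,\quad\max_{t\le n}|S_t|\le M\sqrt n\Bigr\}$$

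has probability at least $1-M^{-2}-o(1)$.

Fix $\eta\in(0,1)$ and let $s=\lfloor(1-\eta)n\rfloor$. On $\mathcal E_n$, uniformly for $t\le T_n\wedge s$,

$$m(\hat X_t)=m(x_n)-tC-\sigma S_t-\log\hat Y_t=(n-t)C+O(\sqrt n).$$

For large $n$ this is at least $\eta nC/2$. It follows that $\hat X_t\le u_n/B$ at all these times, and hence that $T_n>s$. It also follows that $\zeta(\hat X_t)\to-\infty$ uniformly. Thus, for large $n$ and all $t\le s$,

$$CN(\hat X_t)\le(n-t)C+O(\sqrt n)+\zeta(\hat X_t)\sqrt{\eta nC/2}<(n-t)C .$$

By (4), the given policy follows $\pi$ through time $s$ on $\mathcal E_n$, so its relative fortune there is $Y_s=\hat Y_s$. Since $\varepsilon$ and $M$ are arbitrary,

$$Y_s\to1\quad\text{in probability}.\tag{16}$$

*Step 4: The remaining plays come too late.* Let $\Gamma_n$ be the gain of the policy from $x_n$. We show that $\limsup\Gamma_n\le0$. It suffices to consider those $n$ for which $\Gamma_n\ge0$.

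Put $\varphi=X_n/(b+X_n)$. Write $Y_n=Y_sU$, where $U$ is the product of the last $n-s$ factors $R_\alpha/K$, with $\alpha^K$ used after ruin. Then $E[U\mid\mathcal F_s]\le1$. Lemma 2(b), followed by Lemma 2(a) conditionally on $\mathcal F_s$, gives

$$\Gamma_n\le E[\varphi\log Y_s]+E[\varphi\log U]\le E(Y_s-1)^++Eh(\varphi_s).$$

Since $EY_s\le1$, the first term on the right is at most $E(1-Y_s)^+$, which tends to zero by (16).

For the second term, let $A'=\{S_s/\sqrt n>z\}\in\mathcal F_s$. As $h(1_{A'})=0$, inequality (8) and Lemma 2(c) give

$$Eh(\varphi_s)\le\bigl(E|\varphi-1_{A'}|\bigr)^{1/2}\le\bigl(\delta_n+P(A\triangle A')\bigr)^{1/2}.$$

By Chebyshev's inequality and (6),

$$P(A\triangle A')\le P\bigl(|S_n-S_s|>\eta^{1/3}\sqrt n\bigr)+P\bigl(|S_n/\sqrt n-z|\le\eta^{1/3}\bigr)\le2\eta^{1/3}+o(1).$$

The fortunes $x_n$ do not depend on $\eta$, so letting $\eta\to0$ gives $\limsup\Gamma_n\le0$. Since $\Delta_n(x_n)=\Delta_n^K(x_n)-\Gamma_n$, the lower bound follows from (14). Kelly's rule attains it by Theorem 1(b).

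**Case 2** [$\zeta\to+\infty$]

Let

$$a_k=\tfrac12\inf\bigl(\{x:N(x)\le k\}\cup\{b\}\bigr).$$

This is positive, because $N(x)\to\infty$ as $x\downarrow0$. Suppose that $N(y)\le k$ or $y=b$. Then either $\log(b/y)\le kC/2$, or else $m(y)>kC/2$ and $kC-m(y)\ge\zeta(y)\sqrt{m(y)}$. In both cases $(kC-\log(b/y))/\sqrt k\to\infty$, uniformly in such $y$. The same is therefore true at $y=a_k$, and $P(a_kL_k>b)\to1$. By (10),

$$\sup_{y>a_k}\Delta_k^K(y)\to0.\tag{17}$$

Consider the restricted program with $W_0=V_0$ and

$$W_k(x)=\begin{cases}\max_\alpha E\,W_{k-1}(xR_\alpha),&x\le a_k,\\ E\,W_{k-1}(xK),&x>a_k.\end{cases}$$

The region $x\le a_k$ is closed, so by induction $W_k$ is upper semicontinuous and the maxima are attained. An optimal policy for this program uses $\alpha^K$ whenever $k\ge N(x)$. It thus has forecast horizon $N$, and its loss is $V_n-W_n$.

Let $X_t^*$ be the fortune under an optimal strategy for (1). Let $\nu$ be the first $t<n$ with $X^*_t>a_{n-t}$, and put $\nu=n$ if there is none. Following this strategy until $\nu$ and Kelly's rule afterward is allowed in the restricted program. Since $V_{n-t}(X_t^*)$ is a martingale,

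$$V_n(x)-W_n(x)\le E\,\Delta^K_{n-\nu}(X^*_\nu).\tag{18}$$

For any strategy starting at $y$, the quantity $b+X_k$ is a fortune attainable from $b+y$, by keeping $b$ in cash. Hence

$$V_k(y)\le kC+\log(b+y),\qquad\Delta^K_k(y)\le\log(1+b/y).\tag{19}$$

Given $\varepsilon>0$, choose $k_0$ so that the supremum in (17) is at most $\varepsilon$ for $k>k_0$. From (18), (19), Theorem 1(a), and $\Delta^K_0=0$, we obtain for $n>k_0$

$$V_n(x)-W_n(x)\le\varepsilon+\sum_{k=1}^{k_0}P\bigl(a_k<X^*_{n-k}<b/\varepsilon\bigr).$$

On the $k$th event, every continuation ends below $B^kb/\varepsilon$. At least one ends at or above $a_k$, because $V_k(y)\ge\log(b+y)$. If $p_0$ is the least probability of an outcome, the $k$th term is therefore at most

$$p_0^{-k}\,P\bigl(a_k\le X_n^*\le B^kb/\varepsilon\bigr).$$

On this last event, $X_n^*/(b+X_n^*)$ is bounded away from $0$ and $1$. By Lemma 2(c), its probability tends to zero uniformly in $x$. As $\varepsilon$ is arbitrary, (b) follows. ■

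### 4.2. Two-Outcome and Three-Outcome Games

**COROLLARY 1:**

(a) If Kelly's rule keeps some cash, then $\rho>0$. Every myopic policy then has a worst-case loss bounded away from zero for all large $n$.

(b) In the even-money game with $\frac12<p<1$ and any $b>0$,

$$\min_{\text{myopic policies}}\ \sup_{n\ge1,\ x>0}\Delta_n(x)=\frac1e,$$

and the constant fraction $p-q$ attains the minimum.

**PROOF:** If $\alpha_0^K>0$, then $1-1/K=\sum_{i\ge1}(\alpha^K_i/\alpha^K_0)D_i$ lies in $\mathcal T$. It is a strictly increasing function of $K$, so it is positively correlated with $\xi$, and $\rho>0$. With two outcomes it is a positive multiple of $\xi$, and $\rho=1$. Both assertions now follow from Theorems 1(a) and 2(a). ■

Part (a) confirms the expectation of Cetinkaya and Parlar for these games. In part (b), the loss $1/e$ corresponds to a factor $e^{1/e}\approx1.44$ in the certainty equivalent of $b+X_n$, however small the gambler's edge.

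A third outcome already produces every value of $\rho^2$ in $(0,1)$. For $M>1$, let a single bet pay $M$ to 1 with probability $M/(2M+2)$, be lost with probability $1/(2M+2)$, and be refunded with probability $\frac12$. Staking the fraction $1-1/M$ gives the returns $M$, $1/M$, and $1$. These satisfy (2) with equality, so this is Kelly's bet, and $\mathcal T$ is the line spanned by $1-1/K$. With $v=(M-1)/(M+1)$,

$$\operatorname{Cov}\left(1-\frac1K,\log K\right)=v\log M,\qquad\operatorname{Var}\frac1K=\frac{(M-1)^2}{2M},\qquad\sigma^2=\frac{2-v^2}4\log^2M .$$

Hence

$$\rho^2=\frac{8M}{M^2+6M+1},$$

which decreases from 1 to 0 as $M$ grows. For large $M$, most of the uncertainty in Kelly's fortune comes from the number of refunds, on which no bet can be placed.

We finally compare these results with Theorem 2 of [6]. The wager stated there is independent of $n$ once $q2^nx\ge(p-q)b$, so its forecast horizon is $\log_2(b/x)+O(1)$ as $x\downarrow0$. Since $C<\log2$, Theorem 2(a) applies. No policy with that forecast horizon can be optimal, whatever wagers it prescribes.

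The discrepancy arises in Eq. (21) of [6], where the branch of $V_1$ is selected by $x$ rather than by $x\pm\alpha x$. For example, let $b=x=1$, $p=\frac34$, and $n=2$. The single-stage solution of [6], which is correct, gives the objective

$$\tfrac34\{\log(2+\alpha)+C\}+\tfrac3{16}\log(3-2\alpha).$$

Its maximizer is $\alpha=\frac45$, whereas the stated wager is $1$. More generally, the stated rule stakes everything at $x=(p-q)b/(2q)$ for every $n$. By (19) and $V_n(x)\ge nC+\log x$, its loss there is at least $qnC-O(1)$.

## 5. CONCLUDING REMARKS

For finite games with cash and a nonconstant Kelly return, the long-horizon worst-case price of myopia under the utility $\log(b+x)$ is $\rho^2/e$. Kelly's original rule attains it, and dependence on the fortune alone cannot lower it. To remove the loss, a gambler must consult the stage as early as the point where the plays left are about as many as Kelly's rule needs to carry his fortune to $b$. The conditioned Kelly strategy solves the multiple-opportunity problem proposed in [6] for these games, up to an error that vanishes uniformly in the fortune.

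Several questions remain. When $\rho<1$, we have found the limit of the minimax loss, but not its largest value over finite horizons. We have also not evaluated the best loss when $\zeta(x)$ tends to a finite limit. Finally, our proofs use the finiteness of the outcome set, and it would be useful to know which moment conditions can replace it.
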